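\documentclass[preprint,12pt]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\F}{\mathcal F}
\newcommand{\C}{\mathcal C}
\newcommand{\Sf}{\mathcal S}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Lim}{\operatorname{Lim}}
\newcommand{\Val}{\mathrm{Val}}
\newcommand{\Eq}{\mathrm{Eq}}
\newcommand{\Ge}{\mathrm{Ge}}
\newcommand{\tile}{\mathrm{tile}}
\newcommand{\pos}{\mathrm{pos}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}
\title{Probabilistic entailment under exchangeability: Quasi conjunction, inclusion, and the universality of a single premise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Adams' $\varepsilon$--$\delta$ entailment for finite families of conditional events, when the events are quantifier-free statements about an infinite sequence of individuals and the probabilities are exchangeable. We show that p-entailment still reduces to p-entailment from the quasi conjunction of a subfamily. For unary predicates, the Goodman--Nguyen inclusion is replaced by a decidable condition on a polytope. With one binary relation, even a symmetric one, a single premise can encode any computation. The sets of limiting probabilities that p-consistent premises leave to a conclusion, which without exchangeability are only $\{0\}$, $\{1\}$ and $[0,1]$, are then exactly the intervals $[\liminf q_j,\limsup q_j]$, with $(q_j)$ a computable sequence of rationals in $[0,1]$. In the same setting p-consistency is $\Pi^0_2$-complete, p-entailment is $\Pi^0_3$-complete, and there is a valid one-premise inference for which no computable function gives $\delta$ in terms of $\varepsilon$.
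\end{abstract}
\end{frontmatter}

\section{Introduction}
In the probability logic of Adams (\cite{Adams75}), a family of conditionals p-entails a conclusion when the conclusion can be made as probable as we wish by making the premises probable enough. Although the definition is numerical, the notion has a purely logical description. Building on \cite{Adams75,DP94}, Gilio and Sanfilippo (\cite{GS13}) proved in the setting of coherence that a p-consistent family p-entails a nontrivial conditional event exactly when the quasi conjunction of some subfamily is included in it, in the sense of Goodman and Nguyen (\cite{GN88}). They also proved an alternative theorem: when all premises have probability 1, the set of coherent values of the conclusion is $\{0\}$, $\{1\}$ or $[0,1]$.

These results treat events as having no internal structure. Defaults, however, usually speak of unnamed individuals and of relations among them, as in ``two people with a common friend are normally friends''. Such a default does not depend on which individuals are considered. The probabilistic expression of this indifference is de Finetti's exchangeability (\cite{deF37}). In this paper we determine what becomes of the two results above when probabilities are required to be exchangeable.

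We find that quasi conjunction keeps its role for every vocabulary, and that inclusion has a simple geometric substitute when all predicates are unary. Our main result, Theorem~\ref{UNIV}, concerns one symmetric binary relation. Given a machine which enumerates a set of binary words, we construct a premise $A|H$ and a conclusion $E|H$ such that, as $P(A|H)\to1$, the limiting values of $P(E|H)$ form the convex hull of the limiting frequencies of ones in the long words of the set. From this we obtain the exact replacement for the alternative theorem and the exact degrees of unsolvability of p-consistency and p-entailment. The premise contains no numbers, quantifiers, function symbols or equality, yet it can force the probability of the conclusion to converge to $1/\pi$, or to a noncomputable real.

The logic of approximate generalizations was studied by Adams in \cite{Adams74}. Friedman, Halpern and Koller (\cite{FHK00}) gave complete axiomatizations of first-order conditional logics, including the $\varepsilon$-semantics without exchangeability. The non-axiomatizability results for first-order probability logic (\cite{AH94}) and for Stalnaker's conditional logic (\cite{KWW26}) concern languages with quantifiers.

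Closer to our main result is the work on graph densities. Hatami and Norine (\cite{HN11}) proved that linear inequalities among homomorphism densities are undecidable; computability in Tur\'an problems is studied in \cite{LL26}. The recent preprints \cite{Bag1,Bag2} prove that bag containment of conjunctive queries is undecidable, and \cite{Bag1} also treats the comparison of two homomorphism densities. As tensor powers amplify any violation of such a comparison, the mere undecidability of p-consistency could be derived from there. But those inequalities, when false, have finite counterexamples, so their validity is a $\Pi^0_1$ problem. Our results lie higher in the arithmetical hierarchy, and they require control of the actual value of a conditional probability, not only of its order of magnitude. We do not use the results on graph densities.

In Section 2 we fix the definitions. Section 3 deals with quasi conjunction and with unary predicates. In Section 4 we prove the universality theorem, and in Section 5 we derive its consequences. Section 6 contains some final comments.

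\section{Some Preliminary Notions}
We write $AB$, $A\vee B$ and $A^c$ for conjunction, disjunction and negation, and $A\subseteq B$ for logical implication. The sure and the impossible event are $\Omega$ and $\emptyset$. In a conditional event $E|H$ we assume $H\ne\emptyset$.

\subsection{Exchangeable probabilities}
A \emph{vocabulary} is a finite set of relation symbols. An \emph{event} is a finite Boolean combination of atomic statements $R(x_{i_1},\dots,x_{i_r})$ about individuals $x_1,x_2,\dots$; distinct atomic statements are logically independent. We also consider \emph{graph events}, which are built in the same way from a single relation $x_i\sim x_j$ that is symmetric and irreflexive.

A probability on the events is \emph{exchangeable} if it is invariant under permutations of the individuals. An \emph{exchangeable measure} is a positive multiple of an exchangeable probability; these measures are closed under sums. Deciding the atomic statements by independent fair coins gives an exchangeable probability $P_*$ which is positive on every possible event.

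A \emph{weighted structure} $M$ is a finite structure with a strictly positive probability $\mu$ on its elements; for graph events, $M$ is a simple graph. Drawing $x_1,x_2,\dots$ independently from $\mu$ defines an exchangeable probability $P_M$. Under $P_M$, events about disjoint sets of individuals are independent. A \emph{rational mixture} is a finite convex combination, with rational coefficients, of probabilities $P_M$ with uniform weights. The following fact is well known.

\begin{lemma}\label{DENSE}
On any finite set of events, every exchangeable probability $P$ is a limit of rational mixtures.
\end{lemma}
\begin{proof}
Suppose that the events involve $k$ individuals. Let $M$ be the random structure that $P$ induces on $x_1,\dots,x_N$, with uniform weights. Given that $k$ draws from $M$ are distinct, the structure on them has the law prescribed by $P$. So the average of $P_M$ differs from $P$ by at most $k^2/N$ on each of the events. It remains to approximate the coefficients by rationals.
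\end{proof}

\subsection{P-consistency and p-entailment}
Let $\F=\{E_i|H_i,\ i=1,\dots,n\}$, $n\ge1$. A measure $P$ \emph{$\delta$-satisfies} $\F$ if $P(E_i^cH_i)<\delta P(H_i)$ for every $i$. This implies $P(H_i)>0$.

\begin{definition}\label{DEF}
The family $\F$ is \emph{p-consistent} if, for every $\delta>0$, some exchangeable probability $\delta$-satisfies it. A p-consistent $\F$ \emph{p-entails} $E|H$ if for every $\varepsilon>0$ there is $\delta>0$ such that $P(E^cH)\le\varepsilon P(H)$ for every exchangeable $P$ which $\delta$-satisfies $\F$. We denote by $\Lambda(\F,E|H)$ the set of limits of $P_m(E|H)$, over the sequences of exchangeable probabilities with $P_m(H)>0$, $P_m(H_i)>0$ and $P_m(E_i|H_i)\to1$ for every $i$.
\end{definition}

The set $\Lambda(\F,E|H)$ is closed. It is convex, as one sees by normalizing two sequences so that $H$ has measure 1 and mixing them. If $\F$ is p-consistent it is nonempty, because adding a small multiple of $P_*$ preserves $\delta$-satisfaction. In that case $\F$ p-entails $E|H$ if and only if $\Lambda(\F,E|H)=\{1\}$.

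If the word ``exchangeable'' is deleted from Definition~\ref{DEF} we obtain the \emph{classical} notions. They agree with those of \cite{GS13}, since the coherent assessments on a finite family are the limits of assessments given by ratios (see, e.g., \cite{Myerson86}). Unless we say ``classical'', exchangeability is assumed.

\subsection{Quasi conjunction and inclusion}
The \emph{quasi conjunction} of a nonempty $\Sf\subseteq\F$ is the conditional event $\C(\Sf)=A|B$ with $B=\bigvee H_i$ and $A^cB=\bigvee E_i^cH_i$, the disjunctions being taken over $\Sf$. By subadditivity,
\begin{equation}\label{QAND}
P\ \text{$\delta$-satisfies}\ \Sf\quad\Longrightarrow\quad P\ \text{$(|\Sf|\delta)$-satisfies}\ \C(\Sf).
\end{equation}
The Goodman--Nguyen inclusion $A|B\subseteq E|H$ means that $AB\subseteq EH$ and $E^cH\subseteq A^cB$. In the classical case, a p-consistent $\F$ p-entails $E|H$ if and only if $H\subseteq E$ or $\C(\Sf)\subseteq E|H$ for some $\Sf$ (\cite[Thm 6]{GS13}), and $\Lambda(\F,E|H)$ is $\{0\}$, $\{1\}$ or $[0,1]$ (\cite[Thm 8]{GS13}).

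\subsection{Computations and pictures}\label{PICT}
We use the arithmetical hierarchy as in \cite{Soare87}. In particular, deciding whether a machine enumerates a finite set is $\Sigma^0_2$-complete, and no $\Pi^0_3$-complete set is $\Sigma^0_3$.

A \emph{tile system} consists of a finite set of tiles, each bearing a letter in $\{0,1,\square\}$, of two relations giving the horizontally and the vertically compatible pairs, and of four sets of tiles, allowed respectively on the top, bottom, left and right border. A \emph{correct picture} is a square array of tiles which respects these constraints.

From a machine which enumerates a set $W$ of nonempty binary words one can compute a tile system with two properties: the bottom row of every correct picture reads a word of $W$ followed by zero or more letters $\square$, and every word of $W$ occurs in this way. Indeed, take a nondeterministic one-tape machine which starts on the blank tape and can halt exactly with a word of $W$ at the left end of the tape. The usual tiles for its computation tableaux (see, e.g., \cite{BGG97}), with the head forbidden to cross the sides, have both properties.

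\section{Quasi Conjunction and Inclusion under Exchangeability}
We first introduce the relation which takes the place of inclusion.

\begin{definition}
We write $A|B\sqsubseteq E|H$ if the following conditions hold, with $P$ ranging over exchangeable probabilities:\\
(I1) there is $c>0$ such that $P(B)\le c\,P(H\vee A^cB)$ for all $P$;\\
(I2) for every $\varepsilon>0$ there is $\delta>0$ such that $P(A^cB)\le\delta P(H)$ implies $P(E^cH)\le\varepsilon P(H)$.
\end{definition}

The next lemma allows us to satisfy premises one at a time.

\begin{lemma}\label{ADD}
Let $\C(\Sf)=A|B$ and let $\mu_m$ be exchangeable measures with $\mu_m(B)=1$ and $\mu_m(A^cB)\to0$. After passing to a subsequence, there is $E_i|H_i\in\Sf$ with the following property: if $\nu$ $\delta$-satisfies $\Sf\setminus\{E_i|H_i\}$, then for some $t>0$ the measure $\nu+t\mu_m$ $\delta$-satisfies $\Sf$ for all large $m$.
\end{lemma}
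\begin{proof}
Along a subsequence, $\mu_m(H_i)\ge1/|\Sf|$ for a fixed $i$. Choose $t$ with $\nu(E_i^cH_i)<\delta t/|\Sf|$. Since $\mu_m(E_j^cH_j)\to0$ for every member of $\Sf$, all the required strict inequalities eventually hold.
\end{proof}

\begin{theorem}\label{QC}
(a) $\F$ is p-consistent if and only if $\C(\Sf)$ is p-consistent for every nonempty $\Sf\subseteq\F$.\\
(b) For a p-consistent $\F$, the following are equivalent:\\
1. $\F$ p-entails $E|H$;\\
2. $H\subseteq E$, or $\C(\Sf)\sqsubseteq E|H$ for some nonempty $\Sf\subseteq\F$;\\
3. $\C(\Sf)$ p-entails $E|H$ for some nonempty $\Sf\subseteq\F$.
\end{theorem}
\begin{proof}
(a) Necessity follows from (\ref{QAND}). For sufficiency, Lemma~\ref{ADD} shows by induction on $|\Sf|$ that every subfamily is p-consistent.

(b) $(1\Rightarrow2)$ Suppose that 2 fails. We prove by induction on $|\Sf|$ that for every $\Sf\subseteq\F$ there is $\varepsilon>0$ such that, for all $\delta>0$, some exchangeable measure $\nu$ $\delta$-satisfies $\Sf$ and has $\nu(E^cH)>\varepsilon\nu(H)$. For $\Sf=\F$ this contradicts 1. For empty $\Sf$ take $P_*$. Otherwise let $\C(\Sf)=A|B$; there are two cases.

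(i) Condition (I1) fails. Then there are measures $\mu_m$ with $\mu_m(B)=1$ and $\mu_m(H\vee A^cB)\to0$. Apply Lemma~\ref{ADD}, with $\varepsilon$ and $\nu$ given by the inductive hypothesis for $\Sf\setminus\{E_i|H_i\}$. As $\mu_m(H)\to0$, the measure $\nu+t\mu_m$ is as required for large $m$.

(ii) Condition (I2) fails. Then there are $\varepsilon>0$ and measures $\mu_m$ with $\mu_m(H)=1$, $\mu_m(A^cB)\to0$ and $\mu_m(E^cH)>\varepsilon$. Let $\nu$ be an exchangeable probability which $\delta$-satisfies $\Sf$. For large $m$, the measure $\nu+\mu_m$ is as required, with the constant $\varepsilon/2$.

$(2\Rightarrow3)$ The case $H\subseteq E$ is trivial. Let $\C(\Sf)=A|B\sqsubseteq E|H$, and let $P$ $\delta$-satisfy $A|B$, with $\delta\le1/(2c)$. By (I1) we have $P(B)\le2cP(H)$. Hence
\begin{equation}\label{LIN}
P(A^cB)\le2c\delta P(H),
\end{equation}
and (I2) applies.

$(3\Rightarrow1)$ This follows from (\ref{QAND}).
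\end{proof}

Suppose now that the vocabulary consists of $s$ unary predicates, so that each individual has one of $2^s$ types. Fix $k$ such that the events under consideration involve only $x_1,\dots,x_k$. A constituent assigns a type to each of these individuals, and its \emph{count vector} records how many have each type. Let $\sigma(X)$ be the set of count vectors of the constituents contained in $X$. The next result rests on the familiar link between moments and Newton polytopes (see \cite{BRSVY22}).

\begin{theorem}\label{UNARY}
Let all predicates be unary, and put $N=\conv\sigma(H\vee A^cB)$. Then $A|B\sqsubseteq E|H$ if and only if\\
(N1) $\sigma(B)\subseteq N$, and\\
(N2) every face of $N$, including $N$, which meets $\sigma(E^cH)$ meets $\sigma(A^cB)$.\\
Moreover, $A|B$ is p-consistent if and only if $\sigma(B)\not\subseteq\conv\sigma(A^cB)$. Thus p-consistency and p-entailment are decidable. In every p-entailment one can take $\varepsilon=C\delta^\gamma$, for suitable constants $C,\gamma>0$.
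\end{theorem}
\begin{proof}
By de Finetti's theorem, a constituent with count vector $\alpha$ has probability $y_\alpha=\int\theta^\alpha\,d\pi(\theta)$, where $\theta$ ranges over the distributions on types. By H\"older's inequality, $y_\alpha\le\prod y_{\alpha_j}^{\gamma_j}$ whenever $\alpha=\sum\gamma_j\alpha_j$ is a convex combination. Also, $P(X)$ lies between $\max_{\alpha\in\sigma(X)}y_\alpha$ and $2^{sk}$ times this maximum. So (N1) implies (I1).

Assume (N2). Each $\alpha\in\sigma(E^cH)$ is in the relative interior of a face of $N$, and this face contains some $\alpha'\in\sigma(A^cB)$. Hence $\alpha=\gamma\alpha'+(1-\gamma)\alpha''$ with $0<\gamma\le1$ and $\alpha''\in N$. If $P(A^cB)\le\delta P(H)$ and $\delta\le1$, it follows that $y_\alpha\le2\delta^\gamma P(H)$. This proves (I2), with a power bound.

For the converse, fix a real vector $w$ and let the individuals be independent, with type probabilities proportional to $e^{tw_j}$. Up to bounded factors and a normalization common to all events, $P(X)$ equals $\exp(t\max_{\alpha\in\sigma(X)}w\cdot\alpha)$. Let $t\to\infty$. If (N1) fails, a vector $w$ which separates a point of $\sigma(B)$ from $N$ shows that (I1) fails. If (N2) fails for some face, take $w$ whose maximizers on $N$ form that face. Then $P(A^cB)/P(H)\to0$ while $P(E^c|H)$ stays away from 0, so (I2) fails.

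The conditional event $A|B$ is not p-consistent exactly when $P(B)\le cP(A^cB)$ for some $c$ and all $P$. This is characterized by the argument used for (I1). The last assertions follow from Theorem~\ref{QC}, (\ref{QAND}) and (\ref{LIN}).
\end{proof}

\begin{remark}
For $k=1$ the polytope is a simplex, and (N1), (N2) become $AB\subseteq H$ and $E^cH\subseteq A^cB$. Together they are the Goodman--Nguyen inclusion.
\end{remark}

\begin{example}
Let $A^c=R(x_1)R(x_2)$, $E^c=R(x_1)$ and $B=H=\Omega$. Identify a count vector with the number of individuals satisfying $R$. Then $N=[0,2]$, $\sigma(A^c)=\{2\}$ and $\sigma(E^c)=\{1,2\}$. So $A|\Omega$ p-entails $E|\Omega$, although classically it does not. The best bound is $P(E^c)\le\sqrt{P(A^c)}$.
\end{example}

\section{Universality of a Single Premise}
For a nonempty binary word $\xi$, let $d(\xi)$ be its proportion of ones. For a set $W$ of such words, let $\Lim(W)$ be the set of limits of $d(\xi_m)$ over the sequences in $W$ with $|\xi_m|\to\infty$. This set is compact, and it is empty exactly when $W$ is finite.

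\begin{theorem}\label{UNIV}
From a machine which enumerates a set $W$ of nonempty binary words one can compute graph events $H,A,E$ such that
\[
\Lambda(\{A|H\},E|H)=\conv\Lim(W).
\]
\end{theorem}

A correct picture needs every row and column to have a next one until the border is reached. This is an existential statement, and our premises have no quantifiers. We shall instead force a distribution on rows and columns to be almost invariant under a successor relation. Almost invariance produces complete cycles, and hence a picture. It also makes all positions almost equally likely, so that frequencies become probabilities.

\subsection{Systems and their reduction to graphs}
It is convenient to work first in a richer language. A \emph{system} consists of a vocabulary of binary relation symbols, a universal sentence $\Phi$, and quantifier-free formulas $H,A,E$; equality is allowed. Its set of \emph{values} $\Val$ consists of the limits of $P_{M_m}(E|H)$, over the sequences of weighted structures $M_m$ which satisfy $\Phi$ and have $P_{M_m}(H)>0$ and $P_{M_m}(A|H)\to1$.

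\begin{lemma}\label{RATIO}
Given a system and quantifier-free formulas $X,Y$, one can compute a system with the same vocabulary and the same $\Phi$, whose values are those obtained along the sequences which also satisfy $P_{M_m}(Y)>0$ and $P_{M_m}(X)/P_{M_m}(Y)\to0$.
\end{lemma}
\begin{proof}
Write $X$ and $Y$ on disjoint sets of new variables. Replace $H$ by $H(X\vee Y)$ and $A$ by $AX^c$. By independence, $P_M(E|H)$ is unchanged and $P_M(A|H)$ is multiplied by $1-P_M(X|X\vee Y)$. Put $a=P_M(X)$ and $b=P_M(Y)$. The factor is 0 if $b=0<a$, while for $b>0$ we have $a/(a+b)\le P_M(X|X\vee Y)\le a/b$.
\end{proof}

A product of probabilities $P_M(X_j)$ is the probability of a conjunction on disjoint variables. So the lemma also applies to ratios of products.

\begin{lemma}\label{GRAPH}
From any system one can compute graph events $H^*,A^*,E^*$ such that $\Lambda(\{A^*|H^*\},E^*|H^*)=\conv\Val$.
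\end{lemma}
\begin{proof}
\emph{Step 1: removing equality.} Replace equality by a new symbol, and add to $\Phi$ the universal axioms saying that it is an equivalence relation compatible with all the relations. Passing to the quotient, with weights summed over the classes, preserves all probabilities. So $\Val$ is unchanged.

\emph{Step 2: removing $\Phi$.} Let $\Phi=\forall x_1\cdots\forall x_k\,\varphi$, and let $X$ be the disjunction of $\neg\varphi(x_{f(1)},\dots,x_{f(k)})$ over all maps $f$ of $\{1,\dots,k\}$ into itself. Drop $\Phi$ and, by Lemma~\ref{RATIO}, require $P_M(X)/P_M(H)^{2k}\to0$. No value is lost, because $P_M(X)=0$ in a model of $\Phi$.

Conversely, consider a sequence of structures with $h=P_M(H)>0$ and $P_M(X)\le\delta h^{2k}$, where $0<\delta\le1$ and $\delta\to0$. Draw $N=\lceil\delta^{-1/(2k)}h^{-2}\rceil$ independent elements of $M$; eventually $N\ge k$. Let $M'$ be the structure on $\{1,\dots,N\}$ with the relations of the drawn elements and uniform weights. If $M'$ violates $\Phi$, then $X$ holds for some $k$ distinct indices. This has probability at most $N^kP_M(X)\le2^k\sqrt\delta$.

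For a fixed quantifier-free $Y$, the number $P_{M'}(Y)$ is an average over tuples of indices. The fraction of tuples with a repetition is $O(1/N)$, and so is the fraction of pairs of tuples which overlap. Hence the expectation of $|P_{M'}(Y)-P_M(Y)|$ is $O(N^{-1/2})=o(h)$. By Markov's inequality we can choose models $M'$ of $\Phi$ in which the probabilities of $H$, $AH$ and $EH$ differ by $o(h)$ from those in $M$. So no value is gained.

\emph{Step 3: passing to graphs.} Let $R_1,\dots,R_s$ be the relation symbols, and put $r=2s$. A \emph{block} of a graph is a tuple $(c_1,\dots,c_{r+2},p_1,\dots,p_r)$ in which the $c_j$ are pairwise adjacent, and $p_i\sim c_j$ if and only if $j\le i$. For blocks $g,g'$, let $R_j(g,g')$ mean that $p_j(g)\sim p_{s+j}(g')$. The blocks of a weighted graph $G$, if there are any, form a weighted structure $M(G)$, with weights proportional to the products of the weights of their entries.

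Translate $H,A,E$ into graph events $H^*,A^*,E^*$ by replacing each variable with a tuple, and include in $H^*$ the statement that all these tuples are blocks. Then $P_G(H^*)>0$ exactly when $M(G)$ exists and $P_{M(G)}(H)>0$. In that case
\[
P_G(A^*|H^*)=P_{M(G)}(A|H),\qquad P_G(E^*|H^*)=P_{M(G)}(E|H).
\]

Conversely, given $M$, create for each element $a$ a block on $2r+2$ new vertices, each of weight proportional to $\mu(a)^{1/(2r+2)}$. Join $p_j(a)$ to $p_{s+j}(a')$ when $R_j(a,a')$ holds. The $p$-vertices induce a bipartite graph, and $p_i(a)$ has only $i$ neighbours among the $c$-vertices. So a clique which contains a $p$-vertex has at most $r+1$ vertices, and the cliques of size $r+2$ are the intended ones. For $1\le i\le r$, the only vertex with exactly $i$ neighbours in the clique of $a$ is $p_i(a)$. Thus each $a$ gives exactly two blocks, which differ by exchanging $c_{r+1}$ and $c_{r+2}$, and there are no others. Therefore $P_{M(G)}=P_M$.

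\emph{Step 4: mixing.} Let $K\subseteq[0,1]^2$ be the closure of the set of pairs $(P_G(A^*|H^*),P_G(E^*|H^*))$. By Step 3, $\Val=\{z:(1,z)\in K\}$. Mixing probabilities $P_G$ gives exactly the convex combinations of their pairs, since the two antecedents are the same. By Lemma~\ref{DENSE}, the pairs given by exchangeable probabilities have closure $\conv K$. A convex combination of points of $K$ has first coordinate 1 only if every point with positive coefficient does. The assertion follows. (If $H^*$ is impossible, then $\Val$ is empty, and we take $H^*=\Omega$ and $A^*=E^*=\emptyset$ instead.)
\end{proof}

\subsection{The axioms}
Fix $W$ and a tile system as in Section~\ref{PICT}. Our binary relations describe the following data; a function of two elements with finitely many values is coded by finitely many relations.
\begin{itemize}
\item A formula $J(e,b,u,v)=J_1(e,b)\wedge J_2(e,u)\wedge J_3(e,v)$.
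\item For each element $n$, sets $B_n^0,B_n^1,U_n,V_n$. We put $B_n=B_n^0\cup B_n^1$ and call $(B_n^0,B_n^1)$ the \emph{split} of $n$.
\item For each $n$ and $u$, whether $u$ is a \emph{row} or a \emph{column}, whether it is \emph{initial}, and a letter $\ell_n(u)\in\{0,1,\square\}$. All three depend on $n$.
\item Relations $\Eq(u,w)$ and $\Ge(u,w)$, and a tile $\tile(u,w)$. These do not depend on $n$.
\end{itemize}
For $u,u'\in U_n$ we write $u\to_nu'$ if there are $e,e',b,b',v$ with
\[
J(e,b,u,v),\qquad J(e',b',u',v),\qquad b\in B_n^0,\qquad b'\in B_n^1.
\]
In the intended models, $b$ is a string of bits, $u$ is a string of positions on a cycle, and $v=u-b$. The element $n$ fixes prefixes of $b$ and $u$, and $\to_n$ advances the next position of $u$ by one step.

The sentence $\Phi$ is the conjunction of the axioms below. In (A4)--(A7), $u,u'$ range over the rows and $w,w'$ over the columns which belong to $U_n$.
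\begin{enumerate}
\item[(A1)] $B_n^0\cap B_n^1=\emptyset$. If $J(e,b,u,v)$ and $b\in B_n$, then $u\in U_n$ if and only if $v\in V_n$.
\item[(A2)] If $n\ne n'$, one of the following holds: $B_n\cap B_{n'}=\emptyset$; $B_n\subseteq B_{n'}^i$ for some $i$; $B_{n'}\subseteq B_n^i$ for some $i$; $n$ and $n'$ have the same split and $U_n\cap U_{n'}=V_n\cap V_{n'}=\emptyset$.
\item[(A3)] The relation $\to_n$ leads from rows to rows and from columns to columns.
\item[(A4)] $\Eq(u,w)$ implies $\Ge(u,w)$ and $\ell_n(u)=\ell_n(w)$. If $w$ is initial, then $\Ge(u,w)$ holds, and $\Eq(u,w)$ holds exactly when $u$ is initial.
\item[(A5)] Let $w\to_nw'$. If $w'$ is initial, then $\Ge(u,w)$ implies $\Eq(u,w)$. Otherwise, $\Ge(u,w')$ is equivalent to $\Ge(u,w)\wedge\neg\Eq(u,w)$.
\item[(A6)] If $u\to_nu'$, $w\to_nw'$ and $\Eq(u,w)$, then $\Eq(u',w')$.
\item[(A7)] Put $\tau=\tile(u,w)$. If $u$ is initial, $\tau$ is allowed on the top border. If $w$ is initial, $\tau$ is allowed on the left border.\\
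Let $w\to_nw'$. If $w'$ is initial, $\tau$ is allowed on the right border. Otherwise $(\tau,\tile(u,w'))$ is horizontally compatible.\\
Let $u\to_nu'$. If $u'$ is initial, $\tau$ is allowed on the bottom border and bears the letter $\ell_n(w)$. Otherwise $(\tau,\tile(u',w))$ is vertically compatible.
\end{enumerate}
These axioms are universal. Indeed, the existential formula $\to_n$ occurs only in hypotheses, and a disjunction of universal formulas, as in (A2), is equivalent to a universal formula.

\subsection{Almost invariance}
Let $(M,\mu)$ be a weighted model of $\Phi$ with $P_M(J)>0$, and let $Q$ be the law of $(e,b,u,v)$ given $J$. Let $R_n$ be the event $\{b\in B_n,\ u\in U_n\}$, and put $q_n=Q(R_n)$. By (A1), under $Q$ the event $R_n$ coincides with $\{b\in B_n,\ v\in V_n\}$. On $R_n$, let $\beta\in\{0,1\}$ be defined by $b\in B_n^\beta$.

We call $n$ \emph{proper} if $q_n>0$ and both numbers $p_n^i=Q(\beta=i\,|\,R_n)$ are positive. For proper $n$, let $\lambda_n^i$ and $\nu_n^i$ be the laws of $u$ and of $v$ given $R_n$ and $\beta=i$. Put
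\[
\eta_n=\|\lambda_n^0-\lambda_n^1\|+\|\nu_n^0-\nu_n^1\|,
\]
where $\|\lambda-\lambda'\|=\max_X|\lambda(X)-\lambda'(X)|$. Finally, put
\[
\chi_U=\sum_{b,u}\frac{Q(b,u)^2}{\mu(b)\mu(u)},\qquad
\chi_V=\sum_{b,v}\frac{Q(b,v)^2}{\mu(b)\mu(v)}.
\]

If $u$ and $v$ each carry little information on $b$, they carry almost none on most of its bits. This use of the chain rule is standard in information-theoretic lower bounds (see, e.g., \cite{Nayak99,Raz98}). We need the following form of it; $I$ denotes mutual information under $Q$, with natural logarithms.

\begin{lemma}\label{INFO}
$\displaystyle\sum_{n\ \mathrm{proper}}q_n\,(p_n^0p_n^1\eta_n)^2\le\chi_U\chi_V$.
\end{lemma}
\begin{proof}
For a set $X$ let $\Psi(X)=Q(b\in X)\,I(u;b\,|\,b\in X)$, with $\Psi(X)=0$ if $Q(b\in X)=0$. By the chain rule, $\Psi$ is nonnegative and superadditive on disjoint sets. For the split $(X^0,X^1)$ of a proper element, with union $X$, the chain rule also gives
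\begin{equation}\label{GAIN}
\Psi(X)-\Psi(X^0)-\Psi(X^1)=Q(b\in X)\,I(u;\beta\,|\,b\in X),
\end{equation}
where $b\in X^\beta$.

Consider the distinct splits of the proper elements. By (A2), two of them have disjoint unions, or the union of one lies in a part of the other. By induction on $|Y|$, the sum of (\ref{GAIN}) over the splits with union contained in a set $Y$ is at most $\Psi(Y)$. Indeed, the maximal such unions are disjoint, every other split lies in a part of one of them, and we apply the inductive hypothesis to these parts. So the sum over all splits is at most $I(u;b)$.

By (A2), distinct proper elements with the same split have disjoint sets $U_n$. The index of the set which contains $u$, if any, is a function of $u$, so conditioning on it cannot increase the mutual information between $u$ and $\beta$. Hence (\ref{GAIN}) is at least the sum of $q_nI(u;\beta\,|\,R_n)$ over these elements. We obtain
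\[
\sum_{n\ \mathrm{proper}}q_nI(u;\beta\,|\,R_n)\le I(u;b)\le\sum_{b,u}Q(b,u)\log\frac{Q(b,u)}{\mu(b)\mu(u)}\le\log\chi_U.
\]
The middle step adds two nonnegative relative entropies, and the last is Jensen's inequality. The same holds for $v$, with $\chi_V$.

Given $R_n$, the law of $(u,\beta)$ is at distance $2p_n^0p_n^1\|\lambda_n^0-\lambda_n^1\|$ from the product of its marginals. Pinsker's inequality gives $I(u;\beta\,|\,R_n)\ge8(p_n^0p_n^1\|\lambda_n^0-\lambda_n^1\|)^2$, and similarly for $v$. Thus $(p_n^0p_n^1\eta_n)^2\le I(u;\beta\,|\,R_n)+I(v;\beta\,|\,R_n)$. The sum in the statement is therefore at most $\log(\chi_U\chi_V)\le\chi_U\chi_V$.
\end{proof}

For proper $n$, let $c_n$, $r_n$ and $o_n$ be the $\lambda_n^0$-probabilities of the initial columns, of the initial rows, and of the rows with letter 0 or 1. When all three are positive, put $\theta_n=\eta_n/\min(c_n,r_n)$. The next result extracts a word from any $n$ with small $\theta_n$.

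\begin{lemma}\label{DECODE}
If $\theta_n\le1/2$, there is $\xi_n\in W$ with the following property. Let $u$ have law $\lambda_n^0$ conditioned on being a row with letter 0 or 1. Then
\[
\Pr(u\text{ is initial})\ge\frac1{2|\xi_n|},\qquad
|\Pr(\ell_n(u)=1)-d(\xi_n)|\le4\theta_n.
\]
\end{lemma}
\begin{proof}
We omit the subscript $n$ and write $\lambda=\lambda^0$. For $X\subseteq U$ let $X^+=\{u':u\to u'\text{ for some }u\in X\}$. Let $X'$ be the set of $v$ such that $J(e,b,u,v)$ holds for some $e$, some $b\in B^0$ and some $u\in X$. Then $\lambda^0(X)\le\nu^0(X')$ and $\nu^1(X')\le\lambda^1(X^+)$. Hence
\begin{equation}\label{HALL}
\lambda(X)\le\lambda(X^+)+\eta.
\end{equation}

Let $X$ be the set of elements reachable in zero or more steps from the initial columns in $U$. Then $X^+\subseteq X$. If $X^+$ contained no initial column, (\ref{HALL}) would give $\lambda(X)\le\lambda(X)-c+\eta$, which is false. So there is a path of columns $w_0\to\cdots\to w_L$, with $L\ge1$, in which exactly the two end terms are initial. Since $r>\eta$, there is likewise a path of rows $u_0\to\cdots\to u_{L'}$, with $L'\ge1$, in which exactly the two end terms are initial.

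Let $u\in U$ be any row. By (A4), $\Ge(u,w_0)$ holds. By (A5), along $w_0,\dots,w_{L-1}$ the relation $\Ge(u,\cdot)$ stays true up to the first occurrence of $\Eq(u,\cdot)$ and is false afterwards. Such an occurrence exists, because $w_L$ is initial. It is unique, because $\Eq$ implies $\Ge$. Let $\pos(u)\in\{0,\dots,L-1\}$ be its index.

By (A4), $u$ is initial exactly when $\pos(u)=0$, and $\ell(u)=\ell(w_{\pos(u)})$. By (A6), $u\to u'$ implies $\pos(u')=\pos(u)+1$ modulo $L$; when $\pos(u)=L-1$ we use that $\Eq(u',w_L)$ makes $u'$ initial. In particular $L'=L$. By (A7), the array $(\tile(u_i,w_j))_{0\le i,j<L}$ is a correct picture whose bottom row reads $\ell(w_0)\cdots\ell(w_{L-1})$. This row is therefore a word $\xi\in W$ followed by blanks.

Let $m_j$ be the $\lambda$-probability of the rows with position $j$, so that $m_0=r$. For $j\ne j'$, apply (\ref{HALL}) to the rows whose positions lie in the cyclic interval $j,\dots,j'-1$. After cancellation we get $m_j\le m_{j'}+\eta$. Thus $(1-\theta)r\le m_j\le(1+\theta)r$ for all $j$.

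The rows with letter 0 or 1 are those with position less than $|\xi|$. Each of these positions has conditional probability between $\frac{1-\theta}{1+\theta}\,|\xi|^{-1}$ and $\frac{1+\theta}{1-\theta}\,|\xi|^{-1}$, and position 0 has conditional probability at least $((1+\theta)|\xi|)^{-1}$. Both estimates follow.
\end{proof}

\subsection{Proof of Theorem \ref{UNIV}}
By Lemma~\ref{GRAPH}, it suffices to construct a system with
\begin{equation}\label{SAND}
\Lim(W)\subseteq\Val\subseteq\conv\Lim(W).
\end{equation}

\emph{The system.} The formula $H$ has a variable $n$ and four quadruples $(e_i,b_i,u_i,v_i)$. It says that:
\begin{itemize}
\item each quadruple satisfies $J$ and has $u_i\in U_n$;
\item $b_1,b_2,b_3\in B_n^0$ and $b_4\in B_n^1$;
\item relative to $n$, $u_1$ is an initial column, $u_2$ is an initial row, and $u_3$ is a row with letter 0 or 1.
\end{itemize}
The formula $A$ says that $u_3$ is not initial, and $E$ says that $\ell_n(u_3)=1$.

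In a weighted model of $\Phi$ with $P_M(H)>0$, put $a_n=(p_n^0)^3p_n^1c_nr_no_n$ for proper $n$, and $a_n=0$ otherwise. Define
\[
Z=\sum_n\mu(n)q_n^4a_n,\qquad Y=\sum_n\mu(n)^2q_n^7,\qquad\rho=\frac{\chi_U\chi_VY}{Z^2}.
\]
We have $P_M(H)=P_M(J)^4Z$. Let $D$ say that $n=n'$ and that each of seven quadruples satisfies $J$ and $R_n$; then $P_M(D)=P_M(J)^7Y$. Let
\[
J_U=J(e,b,u,v)\wedge J(e',b,u,v'),\qquad J_V=J(e,b,u,v)\wedge J(e',b,u',v).
\]
Then $P_M(J_U)=P_M(J)^2\chi_U$ and $P_M(J_V)=P_M(J)^2\chi_V$. Consequently
\[
\rho=\frac{P_M(J_U)\,P_M(J_V)\,P_M(D)}{P_M(J)^3\,P_M(H)^2}.
\]
Our system is $(\Phi,H,A,E)$ with the requirement $\rho\to0$ added by Lemma~\ref{RATIO}.

\emph{The second inclusion in (\ref{SAND}).} Given $H$, the variable $n$ has law $\kappa(n)=\mu(n)q_n^4a_n/Z$. Given also $n$, the variable $u_3$ has the law considered in Lemma~\ref{DECODE}. When $a_n>0$ we have $a_n\theta_n\le p_n^0p_n^1\eta_n$. By the Cauchy--Schwarz inequality and Lemma~\ref{INFO},
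\[
\sum_{n:\,a_n>0}\kappa(n)\theta_n\le\frac1Z\sum_{n\ \mathrm{proper}}\bigl(\mu(n)q_n^{7/2}\bigr)\bigl(q_n^{1/2}p_n^0p_n^1\eta_n\bigr)\le\sqrt\rho.
\]
Take a sequence of models with $\rho\to0$, $P_M(A|H)\to1$ and $P_M(E|H)\to z$. Then $\theta_n\to0$ in $\kappa$-probability, so the word $\xi_n$ is defined with probability tending to 1. The first estimate of Lemma~\ref{DECODE} and $P_M(A^c|H)\to0$ show that $|\xi_n|\to\infty$ in probability. Hence $W$ is infinite, and the distance of $d(\xi_n)$ from $\Lim(W)$ tends to 0 in probability. By the second estimate, $z\in\conv\Lim(W)$.

\emph{The first inclusion in (\ref{SAND}).} Let $\xi\in W$, and fix a correct picture $(\tau_{ij})_{0\le i,j<L}$ for it. Put $\Gamma=\mathbb Z_L\times\{\text{row},\text{column}\}$; we call the first component of a symbol its position. For $T\ge1$, let $M$ be the disjoint union of four sets, each of total weight $1/4$:
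\begin{itemize}
\item the strings $b\in\{0,1\}^T$, with uniform weights;
\item the strings $u\in\Gamma^T$, with uniform weights;
\item the pairs $e\in\{0,1\}^T\times\Gamma^T$, with uniform weights;
\item the \emph{nodes} $n=(s,g)\in\{0,1\}^t\times\Gamma^t$, $0\le t<T$, with weights proportional to $(4L)^{3t}$.
\end{itemize}
Let $u-b$ be obtained by subtracting each bit of $b$ from the corresponding position of $u$. For $e=(b,u)$, let $J_1,J_2,J_3$ relate $e$ to $b$, $u$ and $u-b$ respectively; they hold in no other case.

For a node $n=(s,g)$ of length $t$, let $B_n^i$ consist of the bit strings which extend $si$. Let $U_n$ and $V_n$ consist of the strings in $\Gamma^T$ which extend $g$ and $g-s$ respectively. For elements which are not nodes, these sets are empty. Relative to $n$, a string $u\in U_n$ is a row or a column according to its symbol number $t+1$. If this symbol has position $i$, then $u$ is initial exactly when $i=0$, and $\ell_n(u)$ is the letter of $\tau_{L-1,i}$.

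For distinct $u,w\in\Gamma^T$, let $i,j\in\{0,\dots,L-1\}$ be the positions of their symbols at the first place where the strings differ. Let $\Eq(u,w)$ mean $i=j$, let $\Ge(u,w)$ mean $i\ge j$, and put $\tile(u,w)=\tau_{ij}$. The remaining data are arbitrary.

Axioms (A1) and (A2) are immediate. If $u\to_nu'$, then $u-b=u'-b'$, where bit number $t+1$ is 0 in $b$ and 1 in $b'$. So symbol number $t+1$ of $u'$ is that of $u$ with its position increased by 1 modulo $L$. This gives (A3). A row and a column of $U_n$ first differ exactly at place $t+1$. Therefore $\Eq$, $\Ge$ and $\tile$ compare their positions at that place, and (A4)--(A7) hold.

Under $Q$, both $(b,u)$ and $(b,v)$ are uniform on $\{0,1\}^T\times\Gamma^T$, so $\chi_U=\chi_V=16$. A node of length $t$ has $q_n=(4L)^{-t}$, so $\sum_nq_n=T$, and on nodes $\mu(n)=\gamma q_n^{-3}$ for a constant $\gamma$. At every node $a_n$ has the same value $a=|\xi|/(16(2L)^3)$. Hence
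\[
Z=\gamma aT,\qquad Y=\gamma^2T,\qquad\rho=\frac{256}{a^2T}.
\]
Moreover $P_M(A|H)=1-1/|\xi|$ and $P_M(E|H)=d(\xi)$. Given $\xi_m\in W$ with $|\xi_m|\to\infty$ and $d(\xi_m)\to z$, we choose $T$ so large that $\rho\le1/m$ in the model for $\xi_m$. This shows that $z\in\Val$. \qed

\section{Limiting Probabilities and Degrees of Unsolvability}
In this section we use either graph events, or a fixed vocabulary with a symbol $R$ of arity at least 2. Theorem~\ref{UNIV} holds in the second case too. For $i\ne j$, read $x_i\sim x_j$ as $R(x_i,x_j,\dots,x_j)\wedge R(x_j,x_i,\dots,x_i)$. Every exchangeable probability then induces one on graph events. All of these arise, by letting $R$ hold when its first two arguments are adjacent.

We first give the result which replaces the alternative theorem of \cite{GS13}.

\begin{theorem}\label{INT}
For a set $S\subseteq[0,1]$, the following are equivalent:\\
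1. $S=\Lambda(\F,E|H)$ for some finite p-consistent $\F$ and some $E|H$;\\
2. $S=[\liminf q_j,\limsup q_j]$ for some computable sequence of rationals $q_j\in[0,1]$;\\
3. $S=\Lambda(\{A|H\},E|H)$ for some p-consistent $A|H$ and some $E$.
\end{theorem}
\begin{proof}
$(1\Rightarrow2)$ Consider the pairs of integers $(m,i)$, with $m\ge1$ and $0\le i\le m$, for which some rational mixture $P$ $(1/m)$-satisfies $\F$ and has $P(H)>0$ and $|P(E|H)-i/m|<1/m$. They form a computably enumerable set. By Lemma~\ref{DENSE}, for every $z\in S$ and every $m$ this set contains a pair with $|z-i/m|\le1/(2m)$. Enumerate it without repetitions, and let $q_j$ be the quotient $i/m$ of the $j$-th pair. Since $m\to\infty$ along the enumeration, the limit points of $(q_j)$ are exactly the points of $S$. As $S$ is a closed interval, 2 follows.

$(2\Rightarrow3)$ Compute words $\xi_j$ of strictly increasing lengths with $d(\xi_j)=q_j$, and apply Theorem~\ref{UNIV}. The premise is p-consistent because $\Lambda$ is nonempty.

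$(3\Rightarrow1)$ This is trivial.
\end{proof}

\begin{example}
By Theorem~\ref{INT}, a p-consistent premise can force the probability of a conclusion to converge to $z\in[0,1]$ if and only if $z$ is the limit of a computable sequence of rationals. This covers $1/\pi$. It also covers the noncomputable number $\sum4^{-j}$, where $j\ge1$ ranges over the indices of the machines which halt.
\end{example}

Next we locate the two basic decision problems. A \emph{modulus} of a p-entailment is a function $f$ from positive integers to positive integers such that, for every $k$, $\delta=1/f(k)$ works for $\varepsilon=1/k$ in Definition~\ref{DEF}.

\begin{theorem}\label{DEG}
(a) Deciding p-consistency is $\Pi^0_2$-complete, even for one conditional event.\\
(b) Deciding p-entailment is $\Pi^0_3$-complete. It is $\Pi^0_3$-hard even for one premise which is known to be p-consistent and has the same antecedent as the conclusion.\\
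(c) There are events $H,A,E$ such that $A|H$ p-entails $E|H$, but this p-entailment has no computable modulus.
\end{theorem}
\begin{proof}
Both $\delta$-satisfaction and the inequality $P(E^cH)>\varepsilon P(H)$ are open conditions. By Lemma~\ref{DENSE}, in Definition~\ref{DEF} we may therefore restrict to rational mixtures and to rational $\varepsilon,\delta$. Then p-consistency has the form $\forall\delta\,\exists P$, and the further condition for p-entailment has the form $\forall\varepsilon\,\exists\delta\,\forall P$, with decidable matrices. This gives the upper bounds.

(a) The premise of Theorem~\ref{UNIV} is p-consistent exactly when $W$ is infinite.

(b) Let $S$ be a $\Pi^0_3$-complete set. Since finiteness is $\Sigma^0_2$-complete, there are uniformly enumerable sets $S_{j,k}$ of positive integers such that $j\in S$ if and only if $S_{j,k}$ is finite for every $k\ge0$. Put
\[
W_j=\{1^m:m\ge1\}\cup\{(01^k)^m:k\ge0,\ m\in S_{j,k}\}.
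\]
Then $\Lim(W_j)$ consists of 1 and of the numbers $k/(k+1)$ for which $S_{j,k}$ is infinite. So Theorem~\ref{UNIV} gives a p-consistent premise which p-entails its conclusion exactly when $j\in S$.

(c) Suppose that every valid inference constructed in (b) has a computable modulus. Then $j\in S$ if and only if some program computes a total function which is a modulus for the $j$-th inference. Totality is a $\Pi^0_2$ condition. The absence of an integer $k$, a halting computation of $f(k)$ and a rational mixture violating the bound is a $\Pi^0_1$ condition. Hence $S$ would be $\Sigma^0_3$, which is impossible.
\end{proof}

\begin{remark}
By Theorems~\ref{UNARY} and~\ref{DEG}, p-entailment over a given vocabulary is decidable if and only if all its predicates are unary. In the remaining cases neither the valid nor the invalid inferences can be enumerated, even with an oracle for the halting problem. In particular, $\sqsubseteq$ cannot be replaced in Theorem~\ref{QC} by any computably enumerable relation.
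\end{remark}

\begin{remark}
The conditional event $A|H$ fails to be p-consistent exactly when $P(H)\le c\,P(A^cH)$ for some $c$ and all exchangeable $P$. So it is $\Sigma^0_2$-complete to decide whether, over exchangeable random graphs, one sum of induced subgraph probabilities is bounded by a constant multiple of another.
\end{remark}

\section{Conclusions}
The classical characterization of p-entailment has two ingredients, and exchangeability affects them very differently. The reduction to a quasi conjunction depends on the possibility of mixing probabilities, and it holds for every vocabulary. The inclusion relation becomes a condition on a polytope when the predicates are unary, and it has no effective counterpart once a binary relation is present. In that case we have determined all the intervals of limiting probabilities which p-consistent premises can leave to a conclusion, together with the degrees of unsolvability of p-consistency and p-entailment.

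Two questions remain. The number of individuals mentioned by our events grows with the encoded machine, and it would be useful to know what happens when this number is small. Moreover, we have worked with limits of exchangeable probabilities. One could instead admit every coherent conditional probability which is invariant under permutations, whether or not it is such a limit; our theorems make no claim about that semantics.

\end{document}
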